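# A Zero–One Law for Stationary Points of Truncated Hinge Loss Support Vector Machines With Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

Truncating the hinge loss makes the multicategory support vector machine (SVM) Fisher-consistent even when no class dominates. That guarantee concerns a global minimizer of a nonconvex criterion, whereas the difference convex (d.c.) algorithm returns only a stationary point. We study the stationary points, for any number of classes and a fixed, sufficiently smooth Sobolev kernel. A *Bayes cell* is a connected open set on which one class is strictly most probable, the input density is positive, and the class densities are locally Lipschitz. Every stationary point obeys a Harnack inequality: its excess truncated risk on a compact part of a cell is controlled by its excess truncated risk on one small ball, its penalty, and a sampling error. Suppose further that the regularization parameter $\lambda$ tends to 0, that $n\lambda^9\to\infty$, and that the penalty is $o(1/\log(1/\lambda))$. Then on each cell the solution is asymptotically either optimal almost everywhere or suboptimal by an explicit amount almost everywhere. A long warm-started path always contains a solution that meets the penalty condition. Hence, if finitely many cells carry the distribution, such a path attains the Bayes risk from every starting value whose objective lies a fixed amount below an explicit threshold. The threshold cannot be raised in general. The usual SVM start qualifies when the region without a dominating class is small enough.

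KEY WORDS: Classification; Consistency; d.c. algorithm; Harnack inequality; Nonconvex optimization; Truncation.

## 1. INTRODUCTION

Wu and Liu (2007) proposed the robust support vector machine (RSVM), which replaces the hinge loss by a bounded, truncated version. They showed that truncation also repairs the multicategory SVM of Crammer and Singer (2001). The untruncated loss is not Fisher-consistent where no class has probability above 1/2. With $k$ classes, the loss truncated at any $s\in[-1/(k-1),0]$ is. This family essentially contains ψ-learning (Shen, Tseng, Zhang, and Wong 2003; Liu and Shen 2006), and it contains the binary ramp loss SVM (Collobert, Sinz, Weston, and Bottou 2006).

The theory and the practice of these methods concern different classifiers:

- The consistency results describe a global minimizer (Shen et al. 2003; Liu and Shen 2006; Brooks 2011). Computing one is NP-hard already for linear binary classifiers (Frejstrup Maibing and Igel 2015).
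- The d.c. algorithm stops at a stationary point. Its descent property shows that an asymptotically optimal starting value stays optimal. It does not show that the algorithm can remove any error that persists as the sample grows.

The second point matters most where truncation is supposed to help. The natural starting value is the untruncated SVM, whose population target is the zero function wherever no class dominates.

In this article we show that stationarity has strong global consequences. Roughly, a stationary point with a small penalty cannot be optimal on only part of a connected Bayes region. If it were, sliding the fitted function along the input space would enlarge that part and lower the loss at almost no cost in penalty. Theorem 1 expresses this as a finite-sample inequality, and Theorem 2 sharpens it to a zero–one law.

Theorem 3 deduces that the warm-started d.c. algorithm has a basin of attraction that does not shrink with the sample size. For two classes with connected Bayes regions, it suffices to start with an objective a fixed amount below the truncated risk of the best constant rule. Theorem 4 treats the SVM start. It gives a condition under which the algorithm corrects the SVM on the whole region without a dominating class, and a condition under which it never moves. Throughout, the kernel is a fixed Sobolev kernel and the densities are locally Lipschitz inside the regions considered.

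Earlier statistical guarantees for arbitrary stationary points concern parametric models. These include regularized $M$-estimation (Loh and Wainwright 2015), smooth nonconvex risks (Mei, Bai, and Montanari 2018), and binary halfspaces with bounded noise under structured input distributions (Diakonikolas, Kontonis, Tzamos, and Zarifis 2020). The last is the closest in spirit to our work. Fan, Xue, and Zou (2014) analyzed a related algorithm from an accurate starting value. For the ramp loss, Wang, Shao, and Xiu (2020) and Zhang, Xiu, and Qi (2026) studied optimality conditions and local solutions from the viewpoint of optimization. We know of no earlier description of the risk of arbitrary stationary points in the nonparametric setting.

Several of our tools come from the calculus of variations. Deforming the domain is the standard way to study stationary points of phase transition energies (Hutchinson and Tonegawa 2000), and our passage from weak to strong convergence is in the spirit of Allard (1986). The bound on the penalty along a path is the monotonicity trick of Struwe (1988). Lemma 3 is a variant of known estimates for roots of smooth functions (Ghisi and Gobbino 2013).

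Section 2 sets up the problem and states the results on stationary points. Section 3 applies them to the d.c. algorithm. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The Truncated Hinge Loss and Its Stationary Points

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$ on $\mathbb R^d\times\{1,\dots,k\}$, where $k\ge2$. We also write $P$ for the law of $X$. Put $p_j(x)=P(Y=j\mid x)$, and let $p_{(1)}\ge p_{(2)}$ be the two largest of these probabilities.

Fix $s\in[-1/(k-1),0]$. For $u\in\mathbb R^k$ define
$$g(u,y)=\min_{j\ne y}(u_y-u_j),\qquad U_c(u,y)=(c-g(u,y))_+ .$$
The function $U_c(\cdot,y)$ is the maximum of the affine *pieces* $0$ and $c-u_y+u_j$, $j\neq y$. The hinge loss is $U_1$, and the truncated hinge loss is
$$L(u,y)=U_1(u,y)-U_s(u,y)=\max_{j\ne y}T_s(u_y-u_j),\qquad T_s(t)=(1-t)_+-(s-t)_+ .$$

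Fix an integer $m>d/2+2$. Let $\mathcal H$ be the Sobolev space on $\mathbb R^d$ with squared norm
$$\|q\|^2=\sum_{l=0}^m c_l\int|D^lq|^2,\qquad c_0,c_m>0,\quad c_l\ge0,$$
where $D^lq$ is the array of derivatives of order $l$. Its reproducing kernel $K$ has Fourier transform proportional to $1/\sum_l c_l|\omega|^{2l}$. The Matérn kernels of this Sobolev order are examples.

A decision function is $f=h+b$, with $h\in\mathcal H^k$ and $b\in\mathbb R^k$, and it predicts a class with the largest $f_j(x)$. The RSVM criterion is
$$Q_\lambda(f)=\lambda\|h\|^2+\frac1n\sum_{i=1}^nL(f(x_i),y_i),\qquad \|h\|^2=\sum_j\|h_j\|^2 .$$
We call $\lambda\|h\|^2$ the *penalty*. We omit the usual sum-to-zero constraint, because centering $f$ preserves the losses and cannot increase the penalty.

We call $f$ a *stationary point* of $Q_\lambda$ if there are vectors
$$z_i\in\partial U_1(f(x_i),y_i)-\partial U_s(f(x_i),y_i)$$
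such that $\sum_iz_i=0$ and
$$2\lambda\langle h,\phi\rangle+\frac1n\sum_{i=1}^nz_i\cdot\phi(x_i)=0\qquad\text{for all }\phi\in\mathcal H^k. \tag{1}$$
Every local minimizer is stationary, and so is every terminal point of the d.c. algorithm.

### 2.2 Bayes Cells

The conditional risk $W(x,u)=\sum_yp_y(x)L(u,y)$ has minimum $W^*(x)=(1-s)(1-p_{(1)}(x))$. Write
$$\mathcal E_f(x)=W(x,f(x))-W^*(x),\qquad R(f)=EL(f(X),Y),\qquad R^*=EW^*(X).$$
The misclassification rate of $f$ exceeds the Bayes risk by at most $(k-1)(R(f)-R^*)$. Both facts are part of Lemma 1.

A nonempty connected open set $G\subset\mathbb R^d$ is a *Bayes cell* if the following conditions hold:

- On $G$, the input $X$ has a positive density $\rho$, and each $\rho p_y$ is locally Lipschitz.
- One class is strictly more probable than every other class throughout $G$.

No class need dominate on $G$. Nothing is assumed about the boundary of $G$ or about $P$ outside $G$, so the probabilities may jump across the Bayes boundary.

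Define the *gap*
$$\gamma(x)=\begin{cases}(1-s)(p_{(1)}-p_{(2)}), & p_{(1)}>1/2,\\ \min\{(1-s)(p_{(1)}-p_{(2)}),\ 1-W^*\}, & p_{(1)}\le1/2.\end{cases}$$
The first expression is the excess risk of confidently predicting the runner-up, and $1-W^*$ is the excess risk of $u=0$. The gap is positive on every Bayes cell, because $p_{(1)}>1/k$ there and $s\ge-1/(k-1)$.

### 2.3 Theoretical Properties

Our first result says that the excess risk of a stationary point has the same order of magnitude throughout a cell, up to its penalty and a sampling error.

**Theorem 1.** Let $G$ be a Bayes cell, $A\subset G$ a compact set, and $D\subset G$ a closed ball of positive radius. There is a constant $C$, depending only on these sets and on $P,k,s,\mathcal H$, with the following property. For all $n$, $\underline\lambda\in(0,1]$, and $\alpha\in(0,1)$, with probability at least $1-\alpha$, every stationary point $f$ of every $Q_\lambda$ with $\lambda\ge\underline\lambda$ satisfies
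$$\int_A\mathcal E_f\,dP\le C\left\{\int_D\mathcal E_f\,dP+\lambda\|h\|^2+\alpha^{-1}(n\underline\lambda^3)^{-1/6}\right\}.$$

If $f$ predicts the Bayes class with margin at least 1 on the single ball $D$, then the first term on the right vanishes.

Theorem 1 still allows a solution to alternate rapidly between correct and incorrect predictions. The next result excludes this.

**Theorem 2 (Zero–one law).** Let $\underline\lambda_n\in(0,1]$ be constants with $n\underline\lambda_n^9\to\infty$. Let $f_n=h_n+b_n$ be a stationary point of $Q_{\lambda_n}$, where $\lambda_n\ge\underline\lambda_n$. Both $\lambda_n$ and $f_n$ may depend on the data in any way. Assume that
$$\lambda_n\to0\quad\text{and}\quad\lambda_n\|h_n\|^2\log(1/\lambda_n)\to0\qquad\text{in probability}. \tag{2}$$
Then, for every Bayes cell $G$,
$$\min\left\{\int_G\mathcal E_{f_n}\,dP,\ \int_G(\gamma-\mathcal E_{f_n})_+\,dP\right\}\to0\qquad\text{in probability}. \tag{3}$$

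Thus, outside a set of vanishing probability, the excess conditional risk is either close to 0 on the whole cell or at least about $\gamma$ on the whole cell. Section 3 shows that (2) can be arranged without any assumption on $P$.

## 3. ALGORITHMS

### 3.1 The Warm-Started d.c. Path

At the current $f$, a d.c. step (An and Tao 1997; Wu and Liu 2007) replaces each $U_s(\cdot,y_i)$ by a piece that is active at $f(x_i)$. This gives a convex majorant of $Q_\lambda$ that agrees with $Q_\lambda$ at $f$. If $f$ minimizes the majorant, then the algorithm stops, and $f$ is stationary. Otherwise it moves to a minimizer. There are finitely many majorants, and the minimum values of successive ones decrease strictly until the algorithm stops, so it terminates.

We run the algorithm over a geometric grid, as one would when tuning $\lambda$.

*Algorithm 1.* Given a starting value $f^{\rm init}$ and integers $1\le\nu_0<\nu_1$, put $\lambda_\nu=2^{-\nu}$.

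1. Run the d.c. algorithm for $Q_{\lambda_{\nu_0}}$ from $f^{\rm init}$, and call the result $f^{\nu_0}$.
2. For $\nu=\nu_0+1,\dots,\nu_1$, run it for $Q_{\lambda_\nu}$ from $f^{\nu-1}$, and call the result $f^\nu$.

Throughout this section the grid is nonrandom and satisfies
$$\nu_0\to\infty,\qquad \nu_1/\nu_0\to\infty,\qquad n2^{-9\nu_1}\to\infty. \tag{4}$$
One choice, for large $n$, is $\nu_0=\lceil\log\log n\rceil$ and $\nu_1=\lfloor(\log_2n)/10\rfloor$.

We call $P$ *regular* if finitely many disjoint Bayes cells $G_1,\dots,G_J$ carry all of the probability. In that case put
$$\Delta=\min_{j\le J}\int_{G_j}\gamma\,dP>0 .$$

**Theorem 3.** Assume (4).

a. Let $\hat\nu$ minimize $\nu\lambda_\nu\|h^\nu\|^2$ over $\nu_0\le\nu<\nu_1$. For any starting values, $f^{\hat\nu}$ satisfies (2), and hence satisfies (3) on every Bayes cell.

b. Let $P$ be regular. Suppose that, for some fixed $\eta>0$,
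$$Q_{\lambda_{\nu_0}}(f^{\rm init})\le R^*+\Delta-\eta$$
with probability tending to 1. Then, in probability, $R(f^{\nu_1})\to R^*$, the misclassification rate of $f^{\nu_1}$ tends to the Bayes risk, and
$$Q_{\lambda_{\nu_1}}(f^{\nu_1})-\inf Q_{\lambda_{\nu_1}}\to0.$$

The starting value need not improve with $n$. Any fixed $f^{\rm init}$ with $R(f^{\rm init})<R^*+\Delta$ will do. These functions form a nonempty open subset of $\mathcal H^k\times\mathbb R^k$. A random start drawn from a fixed distribution with full support therefore succeeds with probability bounded away from 0.

### 3.2 Starting From the SVM

Now let $f^{\rm init}$ be the untruncated SVM, which minimizes $Q_{\lambda_{\nu_0}}$ with $U_1$ in place of $L$. The cost of its failure where no class dominates is
$$\Delta_0=E\left[(1-W^*(X))\,1\{p_{(1)}(X)\le1/2\}\right].$$

**Theorem 4.** Assume (4), and start Algorithm 1 from the SVM.

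a. If $P$ is regular and $\Delta_0<\Delta$, then the conclusions of Theorem 3b hold.

b. Suppose that $s<0$, that $p_{(1)}(X)\le1/2$ almost surely, and that $0<P(Y=j)<1/2$ for all $j$. Then, with probability tending to 1, no observation is ever truncated, every $f^\nu$ is an untruncated SVM solution, and all $n$ observations are support vectors. Moreover $R(f^{\nu_1})\to1$ in probability.

In part a, the region without a dominating class may have positive probability, and the d.c. iterations recover the Bayes rule on it. In part b, the limit 1 exceeds $R^*$ whenever a Bayes cell exists. The loss is then Fisher-consistent, but the algorithm makes no use of the truncation.

## 4. EXAMPLES

### 4.1 Two Classes

Let $k=2$, and suppose that $P$ is regular with one cell for each class. Then $\gamma=(1-s)|p_1-p_2|$ on the cells, and
$$R^*+\Delta=(1-s)\min_jP(Y=j).$$
This is the truncated risk of the best constant rule, represented by $h=0$ and $|b_1-b_2|=2$. By Theorem 3b, every start that beats this value by a fixed amount leads to the Bayes risk.

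The constant rule is itself a terminal point for every $\lambda$ and every sample. The threshold in Theorem 3b therefore cannot be raised.

### 4.2 Normal Classes

Take three equally likely normal classes in the plane, with identity covariance and means at the vertices of an equilateral triangle of side $a$. The three open Bayes regions are convex, so $P$ is regular. For every $a$, no class dominates near the center of the triangle, and so $\Delta_0>0$.

As $a\to\infty$, we have $\Delta_0\to0$ and $\Delta\to(1-s)/3$. For every sufficiently large fixed $a$, the path started from the SVM is therefore consistent.

### 4.3 Contaminated Sectors

In the linear simulations of Wu and Liu (2007), $X$ is uniform on a disc divided into $k$ equal sectors. Suppose that each label is replaced with probability $\pi<1-1/k$ by one of the others, chosen uniformly. The open sectors are Bayes cells.

If $\pi<1/2$, then $\Delta_0=0$ and Theorem 4a applies. If $k\ge3$, $\pi\ge1/2$, and $s<0$, then Theorem 4b applies and the SVM start fails. Theorem 3b still gives consistency from any start a fixed amount below $R^*+\Delta$.

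## 5. DISCUSSION

Under the conditions of Theorem 2, a stationary point of the RSVM can fail only by losing entire Bayes cells. This is why a crude start suffices for an asymptotically global solution.

The results have several limitations. The proofs use compactly supported deformations, so they do not cover the Gaussian kernel. Theorems 2–4 give no rate of convergence, and we do not bound the number of d.c. steps. We have not tried to optimize the exponent 9, and we do not know whether the penalty condition in (2) can be removed for an arbitrary stationary point. Finally, $\Delta_0<\Delta$ is only a sufficient condition. It would be interesting to know whether the SVM start succeeds whenever every cell contains a point at which its class dominates.

## APPENDIX: PROOFS

The letters $C$ and $c$ denote positive constants that may depend on $P,k,s,\mathcal H$ and on the sets under discussion, but not on $n$, $\lambda$, or $f$. When a cell $G$ is fixed, we label its Bayes class 1 and write
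$$a_y=\rho p_y,\qquad e=\rho\,\mathcal E_f,\qquad t=g(u,1).$$
We write $P_n$ for the empirical average, $B(x,r)$ for a closed ball, and $\partial_\xi q=\xi\cdot\nabla q$ for a vector field $\xi$. Let $\psi\ge0$ be a smooth radial function supported in the unit ball with integral 1, and put $\psi_r=r^{-d}\psi(\cdot/r)$.

### The Conditional Risk

**Lemma 1.** For every $x$, $\min_uW(x,u)=W^*(x)$. If $u_j=\max_lu_l$, then
$$p_{(1)}-p_j\le(k-1)(W-W^*).$$
Suppose further that class 1 is strictly most probable at $x$. Put $\tau=\min\{1,(1-t)_+\}$, $L_1^*=0$, $L_y^*=1-s$ for $y\ne1$, and
$$\gamma_0=\min\{(1-s)(p_{(1)}-p_{(2)}),\,1-W^*\}.$$
Then
$$\gamma_0\tau\le W-W^*\le2\tau,\qquad |L(u,y)-L_y^*|\le2\tau .$$

*Proof.* Let $u_j$ be a largest coordinate, with margin $v=g(u,j)\ge0$. Every other class has margin at most $-v$, so
$$W\ge p_jT_s(v)+(1-p_j)T_s(-v). \tag{A.1}$$
The right side is concave in $v\in[0,1]$. It equals 1 at $v=0$, and it equals $(1-s)(1-p_j)$ for $v\ge1$. Also
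$$1-W^*\ge\frac{kp_{(1)}-1}{k-1}\ge\frac{p_{(1)}-p_j}{k-1}.$$
The first two claims follow, because $W^*$ is attained at the unit vector of a most probable class.

If $t\le0$, then we may take $j\ne1$ in (A.1), which gives $W-W^*\ge\gamma_0$. The other bounds hold because $\tau=1$ and $0\le L\le2$.

If $t>0$, then $j=1$, and concavity gives $W-W^*\ge\tau(1-W^*)$. Moreover $L(u,1)=\tau$, and $0\le L_y^*-L(u,y)\le(-s-t)_+\le\tau$ for $y\ne1$. ∎

### Preliminary Bounds

Let $f$ be stationary. The coordinates of each $z_i$ sum to 0. Also $-z_i\cdot f(x_i)=\theta_i\,g(f(x_i),y_i)$, where $\theta_i\in[0,1]$, and $\theta_i=0$ if the margin exceeds 1. Taking $\phi=h$ in (1) and using $\sum_i z_i=0$, we get
$$\lambda\|h\|^2\le1/2. \tag{A.2}$$

By (1), each $h_j$ is a linear combination of the functions $K(x_i,\cdot)$. These have $m+1$ square-integrable derivatives, because $2m-2>d$. Hence $\partial_\xi h_j\in\mathcal H$ for every smooth compactly supported $\xi$.

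Put $N=\max\{1,\|h\|\}$. By the Sobolev embedding theorem, $h$ and its derivatives up to order 2 are bounded by $C_0N$.

We may assume that $|b|\le CN$. To arrange this, order the coordinates of $b$, reduce every consecutive gap larger than $2C_0N+2$ to that value, and center the result. Each difference $f_j-f_l$ is either unchanged or, both before and after, has the same sign and absolute value at least 2. The values of $L$, the active pieces, and the predictions are therefore unchanged at every $x$, and $U_1$ does not increase. This reduction applies to any $f$, stationary or not.

Let $\bar N=\underline\lambda^{-1/2}$ and $\delta=\bar Nn^{-1/3}$. Let $L^\delta(\cdot,y)$ be the convolution of $L(\cdot,y)$ with a standard mollifier supported in the ball of radius $\delta$. Then
$$|L^\delta-L|\le2\delta,\qquad|\nabla L^\delta|\le C,\qquad|\nabla^2L^\delta|\le C/\delta.$$
Put $\chi(v)=\min\{1,(4-|v|)_+\}$ and
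$$V(u,1)=-\min\{1,\ (t-s)_+/\delta,\ (1-t)_+/\delta\},$$
$$V(u,y)=1-\min\{1,\ t_+/\delta,\ (u_1-u_y+s)_+/\delta\},\qquad y\ne1 .$$
Consider the following functions of $(x,y)$:
$$\Psi_1=\nabla L^\delta(f,y)\cdot\partial_\xi f,\qquad \Psi_2=\sum_{j\ne l}\ \sum_{v\in\{0,1,s\}}\chi\Big(\frac{f_j-f_l-v}{\delta}\Big)\,|\partial_\xi(f_j-f_l)|,$$
$$\Psi_3=\xi_1V(f,y),\qquad\Psi_4=L(f,y),\qquad\Psi_5=U_1(f,y).$$
Define
$$\epsilon_n=\bar Nn^{-1/6}+\sum_{i=1}^5\sup|(P_n-P)\Psi_i| ,$$
where the suprema run over $\|h\|\le\bar N$, $|b|\le C\bar N$, and $\xi\in\mathcal H^d$ with $\|\xi\|\le1$.

On this set, each $\Psi_i$ is a Lipschitz function of $(f(x)/\bar N,\nabla f(x)/\bar N,\xi(x))$, with constant at most $C\bar N(1+\bar N/\delta)\le C\bar Nn^{1/3}$. Each coordinate of this vector is a uniformly bounded linear functional of a parameter that ranges over a fixed Hilbert ball. Each $\Psi_i$ is constant when that parameter is 0. Symmetrization and the vector contraction inequality (Maurer 2016) therefore bound each expected supremum by $Cn^{-1/2}$ times the Lipschitz constant. Hence
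$$E\epsilon_n\le C\bar Nn^{-1/6}=C(n\underline\lambda^3)^{-1/6}. \tag{A.3}$$

### Deforming the Input Space

**Lemma 2.** Let $A$ be a compact subset of a Bayes cell, and let $f$ be stationary for some $\lambda\ge\underline\lambda$. Let $\xi$ be a smooth vector field supported in $A$. Let $S$ be a nonempty set of classes such that $f_j-f_l\ge2$ on the support of $\xi$ whenever $j\in S$ and $l\notin S$. The set of all classes is allowed. Then
$$\left|\int e\,\operatorname{div}\xi\right|\le C\Big\{\int e|\xi|+\lambda\sum_{j,l\in S}\big|\langle h_j-h_l,\partial_\xi(h_j-h_l)\rangle\big|+\epsilon_n\|\xi\|\Big\}.$$

*Proof.* Suppose that $x_i$ lies in the support of $\xi$. If $y_i\in S$, then no piece involving a class outside $S$ is active. If $y_i\notin S$, then every active piece of $U_1$ and of $U_s$ has its competitor in $S$, and the $y_i$ coordinates cancel in $z_i$. In both cases $z_i$ is supported on $S$.

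Let $\bar h$ be the mean of the $h_j$ over $j\in S$. In (1), take $\phi_j=\partial_\xi(h_j-\bar h)$ for $j\in S$ and $\phi_j=0$ otherwise. Since the coordinates of $z_i$ sum to 0, we obtain
$$\frac1n\sum_iz_i\cdot\partial_\xi f(x_i)=-\frac{\lambda}{|S|}\sum_{j,l\in S}\langle h_j-h_l,\partial_\xi(h_j-h_l)\rangle. \tag{A.4}$$

We next remove the arbitrary choice of subgradients. A subgradient of $U_1$ or $U_s$ at $u$ is an average of gradients of pieces active at $u$. The corresponding mollified gradient is an average of gradients of pieces active within distance $\delta$ of $u$. Two distinct pieces of these two kinds differ by $\pm(u_j-u_l-v)$ for some $v\in\{0,1,s\}$, and this difference has absolute value at most $3\delta$ at $u$. Hence
$$|z_i\cdot\partial_\xi f(x_i)-\Psi_1(x_i,y_i)|\le2\Psi_2(x_i,y_i). \tag{A.5}$$

To bound $P\Psi_2$, let $q=f_j-f_l-v$, and let $\tilde q$ be $q$ clipped to $[-4\delta,4\delta]$. Let $\zeta\ge0$ be a fixed smooth cutoff equal to 1 on $A$. Then
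$$\int\zeta\,1\{|q|<4\delta\}|\nabla q|^2=\int\zeta\,\nabla\tilde q\cdot\nabla q=-\int\tilde q\,\operatorname{div}(\zeta\nabla q)\le C\delta\bar N .$$
By the Cauchy–Schwarz inequality, $P\Psi_2\le C(\delta\bar N)^{1/2}\|\xi\|\le C\epsilon_n\|\xi\|$. With (A.5) and the definition of $\epsilon_n$, this shows that the left side of (A.4) differs from $P\Psi_1$ by at most $C\epsilon_n\|\xi\|$.

Finally, integration by parts gives
$$P\Psi_1=-\int\sum_y\{L^\delta(f,y)-L_y^*\}\,(a_y\operatorname{div}\xi+\partial_\xi a_y).$$
Replacing $L^\delta$ by $L$ costs at most $C\delta\|\xi\|\le C\epsilon_n\|\xi\|$. We have $\sum_ya_y\{L(f,y)-L_y^*\}=e$. Since $\rho\gamma_0$ is bounded below on $A$, Lemma 1 gives $|L(f,y)-L_y^*|\le Ce$ there. The lemma follows. ∎

We also need a bound on the middle term in Lemma 2. Let $q$ have $m+1$ square-integrable derivatives. Expand $D^j(\xi\cdot\nabla q)$ by the Leibniz rule, and integrate the term $\frac12\xi\cdot\nabla|D^jq|^2$ by parts. This gives
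$$|\langle q,\partial_\xi q\rangle|\le C\int\Big\{|D\xi|\,q^2+\sum_{1\le l\le j\le m}|D^{j-l+1}\xi|\,|D^lq|\,|D^jq|\Big\}. \tag{A.6}$$
For fixed $\xi$, the right side is at most a constant times $\|q\|^2$.

### Proof of Theorem 1

Choose a connected finite union of closed balls $A'\subset G$ that contains $A\cup D$ in its interior. Fix $r>0$, smaller than the radius of $D$, so that the closed $r$-neighborhood of $A$ lies in $A'$ and that of $A'$ lies in $G$. Let $F=e*\psi_r$.

For $x\in A'$, apply Lemma 2 with $S$ the set of all classes and $\xi$ equal to $\psi_r(\cdot-x)$ times a unit vector. By (A.6),
$$|\nabla F(x)|\le C\{F(x)+\lambda\|h\|^2+\epsilon_n\}.$$
Every point of $A'$ is joined to the center $x_0$ of $D$ by a path in $A'$ of bounded length. Gronwall's inequality gives
$$\sup_{A'}F\le C\{F(x_0)+\lambda\|h\|^2+\epsilon_n\}.$$
Now $F(x_0)\le C\int_De$ and $\int_Ae\le\int_{A'}F$. Markov's inequality and (A.3) complete the proof. ∎

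### A Pointwise Estimate

For Theorem 2 we must apply Lemma 2 on very small balls. The next lemma shows that at most points, and at every scale, a difference $f_j-f_l$ is either cheap to deform or nearly constant in relative terms. Write $[v]_{x,r}$ for the root mean square of $|v|$ over $B(x,r)$.

**Lemma 3.** Let $A$ be bounded and measurable, and let $\theta,C_1>0$. There is a constant $\Lambda\ge1$ with the following property. Suppose that $q$ is a constant plus an element of $\mathcal H$, and that
$$\sup|q|+\sum_{l=1}^m\|D^lq\|_{L^2}\le C_1N .$$
Then, for all $x\in A$ outside a set of Lebesgue measure at most $\theta$, and for all $r\in(0,1]$,
$$\sup_{B(x,r)}|q-q(x)|+\sum_{l=1}^mr^l[D^lq]_{x,r}\le\Lambda\{\omega+|q(x)|^{1-1/m}\omega^{1/m}\},\qquad\omega=Nr^m. \tag{A.7}$$

*Proof.* By homogeneity we may take $N=1$. Let $\Pi_x$ be the Taylor polynomial of $q$ at $x$ of degree $m-1$, and put
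$$M(x)=\sup_{r\le1}[D^mq]_{x,r},\qquad \sigma(x)=\max_{0\le l<m}|D^lq(x)|^{1/(m-l)} .$$
For almost every $x$ and all $r\le1$,
$$[D^l(q-\Pi_x)]_{x,r}\le Cr^{m-l}M(x)\quad(0\le l\le m),\qquad\sup_{B(x,r)}|q-\Pi_x|\le Cr^mM(x). \tag{A.8}$$
The first bound follows from Taylor's formula and Minkowski's inequality (Ziemer 1989, sec. 3.4). The second follows from the first by the Sobolev embedding on a ball.

By the maximal inequality and Chebyshev's inequality, we can choose $\mu\ge1$, independent of $q$, so that $M\le\mu$ and $\sigma\le\mu$ outside a subset of $A$ of measure at most $\theta/2$. Let $A_0$ consist of the remaining points at which (A.8) holds and $\sigma>0$.

For $x\in A_0$ and a small $\vartheta\le1/\mu$, let $B_x=B(x,\vartheta\sigma(x))$. Equivalence of norms on polynomials gives
$$\sup_{B_x}|\Pi_x|\ge c\,\vartheta^{m-1}\sigma(x)^m .$$
We use the Remez inequality (Brudnyi and Ganzburg 1973): a polynomial of degree at most $m-1$ is smaller in absolute value than $\beta$ times its supremum on at most a fraction $C\beta^{1/(m-1)}$ of a ball. Take $\beta=\vartheta^{1/2}$. By (A.8), $|q-\Pi_x|\le C\mu\vartheta^m\sigma(x)^m$ on $B_x$. For small $\vartheta$, it follows that $|q|\ge\vartheta^m\sigma(x)^m$ outside a fraction $C\vartheta^{1/(2m-2)}$ of $B_x$.

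Also $|D^l\Pi_x|\le C\sigma(x)^{m-l}$ on $B_x$. By (A.8) and Chebyshev's inequality, $\sigma\le C\sigma(x)$ outside a fraction $C\vartheta^2\mu^2$ of $B_x$. Thus the inequality
$$\sigma^m\le C\vartheta^{-m}|q| \tag{A.9}$$
fails on a fraction of $B_x$ that tends to 0 with $\vartheta$, uniformly in $x$ and $q$.

By the Besicovitch covering theorem, $A_0$ is covered by a family of balls $B_x$ with bounded overlap. They all lie within distance 1 of $A$. For sufficiently small $\vartheta$, therefore, (A.9) fails on a subset of $A_0$ of measure at most $\theta/2$. It holds trivially where $\sigma=0$.

Wherever (A.9) holds, we have for $1\le l<m$
$$r^l|D^lq(x)|\le C\vartheta^{-m}|q(x)|^{1-l/m}\omega^{l/m}\le C\vartheta^{-m}\{\omega+|q(x)|^{1-1/m}\omega^{1/m}\}.$$
Combining this with (A.8) and $M(x)\le\mu$ proves (A.7). ∎

### Proof of Theorem 2

Put $N_n=\max\{1,\|h_n\|\}$. By (A.2), $N_n\le\bar N$. By (A.3), $E(\epsilon_n\bar N^2)\le C(n\underline\lambda_n^9)^{-1/6}$. Together with (2) and (A.2), this gives
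$$\lambda_nN_n^2\log(2N_n)\to0,\qquad\epsilon_nN_n^2\to0 \tag{A.10}$$
in probability. Also $\delta\to0$.

Every subsequence has a further subsequence along which (A.10) holds almost surely. It therefore suffices to prove (3) for a deterministic sequence satisfying (A.10), and we may pass to further subsequences freely.

The functions $e_n=\rho\,\mathcal E_{f_n}$ are locally uniformly bounded on $G$. We may assume that they converge weakly to some $\bar e\ge0$ on compact subsets. Lemma 2 and (A.6) give $|\int\bar e\operatorname{div}\xi|\le C\int|\xi|$ for all $\xi$ supported in a given compact set. Hence $\bar e$ has a locally Lipschitz version.

*Step 1: $e_n\to\bar e$ in measure on every compact $A\subset G$.*

Fix $r_1\le1$ such that the closed $r_1$-neighborhood of $A$ lies in $G$. We apply Lemma 2 on this neighborhood. Choose $\theta>0$ and $r_0\in(0,r_1]$. Apply Lemma 3 to every difference of two coordinates of $f_n$. Outside a set of measure at most $k^2\theta$, (A.7) then holds for all of these differences. Fix such a point $x\in A$, and drop the index $n$ from $f$, $h$, $e$, $\lambda$, and $N$.

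Choose $\kappa>0$ with $\kappa^{1/m}\le\min\{r_0,1/(4\Lambda)\}$. Put
$$r_*=(\kappa/N)^{1/m}\le r_0,\qquad \Gamma=4/\kappa,\qquad F(r)=(e*\psi_r)(x).$$
Then
$$rF'(r)=-\int e\operatorname{div}\xi_r,\qquad\xi_r(w)=(w-x)\psi_r(w-x).$$
These fields satisfy
$$|D^i\xi_r|\le Cr^{1-i-d},\qquad\int|\xi_r|\le r,\qquad\|\xi_r\|\le Cr^{1-m-d/2}\le Cr^{-2m}.$$

Let $r\in[r_*,r_0]$, so that $\omega=Nr^m\ge\kappa$. List the classes in decreasing order of $f_j(x)$. Let $S$ consist of those before the first consecutive gap of size at least $\Gamma\omega$, or of all classes if there is no such gap.

If $j\in S$ and $l\notin S$, then $q=f_j-f_l$ has $q(x)\ge\Gamma\omega\ge4$. By (A.7), on $B(x,r)$,
$$|q-q(x)|\le2\Lambda\Gamma^{-1/m}q(x)\le q(x)/2 .$$
So $q\ge2$ on that ball, and $S$ is admissible in Lemma 2.

If $j,l\in S$, then $|f_j(x)-f_l(x)|\le k\Gamma\omega$. Now (A.7) gives
$$[D^i(h_j-h_l)]_{x,r}\le2k\Lambda\Gamma Nr^{m-i},\qquad1\le i\le m .$$
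Also $|h_j-h_l|\le CN$. Substituting in (A.6), we get
$$|\langle h_j-h_l,\partial_{\xi_r}(h_j-h_l)\rangle|\le C'N^2,$$
where $C'$ depends on $\Lambda$ and $\kappa$ but not on $r$, $x$, or $n$. Lemma 2 therefore yields
$$|rF'(r)|\le Cr+C'\lambda N^2+C\epsilon_nr^{-2m}.$$
Integrating against $dr/r$ and using (A.10),
$$|F(r_0)-F(r_*)|\le Cr_0+C'\lambda N^2\log(N/\kappa)+C\epsilon_nN^2/\kappa^2=Cr_0+o(1). \tag{A.11}$$

At the radius $r_*$ we have $\omega=\kappa$. Consider any $q=f_j-f_l$ on $B(x,r_*)$. If $|q(x)|\le2$, then (A.7) gives $|q-q(x)|\le3\Lambda\kappa^{1/m}$. If $|q(x)|>2$, then it gives $|q-q(x)|\le|q(x)|/2$, so that $T_s(q)$ is constant on the ball. Since $T_s$ and the $a_y$ are Lipschitz and $r_*\le\kappa^{1/m}$,
$$|F(r_*)-e(x)|\le C\Lambda\kappa^{1/m}. \tag{A.12}$$

Finally, $e_n*\psi_{r_0}\to\bar e*\psi_{r_0}$ uniformly on $A$, and $|\bar e*\psi_{r_0}-\bar e|\le Cr_0$ there. With (A.11) and (A.12), this gives
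$$|e_n-\bar e|\le Cr_0+C\Lambda\kappa^{1/m}+o(1)$$
outside a subset of $A$ of measure at most $k^2\theta$. Choosing first $\theta$ and $r_0$, and then $\kappa$, proves Step 1.

*Step 2: there is no $x_0\in G$ with $0<\bar e(x_0)/\rho(x_0)<\gamma(x_0)$.*

Suppose that there is. The function $\bar e/\rho$ is continuous and $\gamma$ is lower semicontinuous. By Step 1, there are $\eta>0$ and a closed ball $D\subset G$ about $x_0$ such that
$$\eta\le\mathcal E_{f_n}(x)\le\gamma(x)-\eta \tag{A.13}$$
on $D$, outside a set of measure $o(1)$. After shrinking $D$ and $\eta$, we may assume that one of two cases holds:

- (i) $p_1(x_0)>1/2$, and $2p_1-1\ge\eta$ on $D$.
- (ii) $p_1(x_0)\le1/2$, and (A.13) holds with the continuous function $\gamma_0$ in place of $\gamma$.

Take $n$ so large that $\delta\le\eta/2$. Let $x$ satisfy the applicable form of (A.13), and put $u=f_n(x)$. Lemma 1 gives $t\le1-\eta/2$. We claim that
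$$\sum_yp_y(x)V(u,y)\le-\eta/2. \tag{A.14}$$

In case (i), consider first any vector $u'$ with $g(u',1)\le s$. Then $L(u',1)=1-s$, and some class $j\neq1$ has the largest coordinate. The argument for (A.1), applied to the classes other than 1, gives
$$\sum_{y\ne1}p_yL(u',y)\ge\min\{1-p_1,\ (1-s)(1-p_1-p_j)\}\ge(1-s)(1-p_1-p_{(2)}).$$
The last step uses $p_{(2)}\ge(1-p_1)/(k-1)$ and $1-s\le k/(k-1)$. Thus $W(x,u')-W^*\ge\gamma$. Since $W$ is 1-Lipschitz in $u_1$, (A.13) forces $t\ge s+\eta$. Hence $V(u,1)=-1$, and the left side of (A.14) is at most $1-2p_1\le-\eta$.

In case (ii), Lemma 1 gives $\gamma_0\tau\le\gamma_0-\eta$. Since $\gamma_0\le1$, we get $t\ge\eta$, and again $V(u,1)=-1$. Let
$$I=\{y\ne1:u_1-u_y<\delta-s\},\qquad p_I=\sum_{y\in I}p_y.$$
For $y\in I$ we have $L(u,y)\ge1+t-\delta$. For the remaining $y\ne1$ we have $L(u,y)\ge1$ and $V(u,y)=0$. Since $W^*+\gamma_0\le1$,
$$1-\eta\ge W(x,u)\ge1-t(p_1-p_I)-\delta .$$
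So $p_1-p_I\ge\eta/2$, which proves (A.14).

Next, the first coordinate of any $z\in\partial U_1(u,y)-\partial U_s(u,y)$ is at most $V(u,y)$, for all $u$ and $y$. For $y=1$, it is always nonpositive, and it equals $-1$ when $s<t<1$. For $y\ne1$, it is always at most 1, and it equals 0 when $t>0$ and $u_1-u_y>-s$.

Let $\zeta\ge0$ be a nonzero smooth function supported in $D$, and take $\phi=(\zeta,0,\dots,0)$ in (1). Using (A.14) and $|V|\le1$, we obtain
$$0\le2\lambda_nN_n\|\zeta\|+\epsilon_n\|\zeta\|+P\{\zeta V(f_n,\cdot)\}\le-\frac\eta2\int\zeta\rho+o(1).$$
This contradiction proves Step 2.

*Step 3: conclusion.*

The set $\{\bar e=0\}$ is closed in $G$. It is also open, by Step 2, because $\bar e/\rho$ is continuous and $\gamma\ge\gamma_0$, where $\gamma_0$ is continuous and positive. Since $G$ is connected, either $\bar e=0$ throughout $G$ or $\bar e/\rho\ge\gamma$ throughout $G$. Step 1 and bounded convergence give (3). ∎

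### Proof of Theorem 3

Put $v_\nu=Q_{\lambda_\nu}(f^\nu)$. By descent,
$$v_{\nu+1}\le Q_{\lambda_{\nu+1}}(f^\nu)=v_\nu-\tfrac12\lambda_\nu\|h^\nu\|^2 .$$
By (A.2), $v_{\nu_0}\le5/2$. Hence $\sum_{\nu_0\le\nu<\nu_1}\lambda_\nu\|h^\nu\|^2\le5$. Since $\sum_{\nu_0\le\nu<\nu_1}1/\nu\ge\log(\nu_1/\nu_0)$,
$$\hat\nu\,\lambda_{\hat\nu}\|h^{\hat\nu}\|^2\le\frac5{\log(\nu_1/\nu_0)}\to0 .$$
Together with $\nu_0\to\infty$, this is (2). Theorem 2 with $\underline\lambda_n=\lambda_{\nu_1}$ proves part a.

For part b, descent and the definition of $\epsilon_n$ give
$$R(f^{\hat\nu})-R^*\le\Delta-\eta+o_P(1).$$
For each cell, therefore, $\int_{G_j}(\gamma-\mathcal E_{f^{\hat\nu}})_+\,dP\ge\eta-o_P(1)$. By (3), $\int_{G_j}\mathcal E_{f^{\hat\nu}}\,dP\to0$ for every $j$. Thus $R(f^{\hat\nu})\to R^*$ and $v_{\hat\nu}\to R^*$ in probability. It follows that
$$R^*\le R(f^{\nu_1})\le v_{\nu_1}+\epsilon_n\le v_{\hat\nu}+\epsilon_n=R^*+o_P(1).$$
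Lemma 1 gives the statement on misclassification.

Finally, $Q_{\lambda_{\nu_1}}(0)=1$, and every $f$ with $Q_{\lambda_{\nu_1}}(f)\le1$ has $\|h\|\le\bar N$. Hence $\inf Q_{\lambda_{\nu_1}}\ge R^*-\epsilon_n$, which proves the last claim. ∎

### Proof of Theorem 4

*Part a.* If $u_j$ is a largest coordinate and has margin $v$, then the conditional hinge risk is at least
$$p_j(1-v)_++(1-p_j)(1+v).$$
This is at least 1 if $p_j\le1/2$. Otherwise it is at least $2(1-p_j)+(2p_j-1)(1-v)_+$. The minimum conditional hinge risk is therefore $\min\{1,2(1-p_{(1)})\}$, and it is attained at 0 or at a unit vector. Let $\mathcal E^H(x)$ be the excess of $f^{\rm init}$ over this minimum.

The SVM has objective at most 1, so $\|h^{\rm init}\|\le\bar N$. Compare its objective with that of any fixed smooth compactly supported function. Such functions are dense in $L^1(P)$, and $\epsilon_n\to0$ in probability. It follows that the penalty of $f^{\rm init}$ and $\int\mathcal E^HdP$ both tend to 0 in probability.

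Where $p_{(1)}\le1/2$, the inequality $L\le U_1$ gives
$$\mathcal E_{f^{\rm init}}\le1-W^*+\mathcal E^H.$$
Where $p_{(1)}>1/2$, the bounds above give $\mathcal E^H\ge(2p_{(1)}-1)\tau$, with $\tau$ as in Lemma 1. There,
$$\mathcal E_{f^{\rm init}}\le2\min\{1,\ \mathcal E^H/(2p_{(1)}-1)\}.$$
The integral of the last bound tends to 0 in probability. Hence $Q_{\lambda_{\nu_0}}(f^{\rm init})\le R^*+\Delta_0+o_P(1)$, and Theorem 3b applies.

*Part b.* For each $x$, lay out the classes as half-open arcs of lengths $p_j(x)$ on a circle of circumference 1. The labels $Y$ and $Y'$ of a uniform point and its antipode are different, and both have distribution $p(x)$. Use this coupling to attach an auxiliary label $y_i'$ to each observation. Then
$$U_1(f(x_i),y_i)\ge1+f_{y_i'}(x_i)-f_{y_i}(x_i).$$
The differences on the right are independent, uniformly bounded linear functionals of $(h,b)$ with mean 0. Hence, uniformly in $f$,
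$$P_nU_1(f,\cdot)\ge1-O_P(n^{-1/2})(\|h\|+|b|). \tag{A.15}$$

Center $b$, and order the classes so that $b_1\ge\dots\ge b_k$. With $\hat\pi_j$ the empirical class frequencies,
$$P_nU_1(b,\cdot)\ge1+(1-2\hat\pi_1)(b_1-b_2)+\sum_{j\ge3}\hat\pi_j(b_2-b_j)\ge1+c|b| .$$
The last inequality holds for all centered $b$ with probability tending to 1.

An SVM solution has objective at most 1, so this display gives $|b|\le C\|h\|$. Then (A.15) gives $\lambda\|h\|^2\le O_P(n^{-1/2})\|h\|$. Uniformly over all centered SVM solutions with $\lambda\ge\lambda_{\nu_1}$, therefore,
$$\sup_x|f(x)|=O_P(n^{-1/2}\lambda_{\nu_1}^{-1})=o_P(1).$$

With probability tending to 1, all margins of all these solutions lie in $(s,1)$. The only active piece of $U_s$ is then 0, so every subproblem in Algorithm 1 is an untruncated SVM. Every observation has margin below 1 and is a support vector. Finally, $R(f^{\nu_1})\to R(0)=1$. ∎

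## REFERENCES

Allard, W. K. (1986), "An Integrality Theorem and a Regularity Theorem for Surfaces Whose First Variation With Respect to a Parametric Elliptic Integrand Is Controlled," *Proceedings of Symposia in Pure Mathematics*, 44, 1–28.

An, L. T. H., and Tao, P. D. (1997), "Solving a Class of Linearly Constrained Indefinite Quadratic Problems by D.C. Algorithms," *Journal of Global Optimization*, 11, 253–285.

Brooks, J. P. (2011), "Support Vector Machines With the Ramp Loss and the Hard Margin Loss," *Operations Research*, 59, 467–479.

Brudnyi, Y. A., and Ganzburg, M. I. (1973), "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR-Izvestiya*, 7, 345–356.

Collobert, R., Sinz, F., Weston, J., and Bottou, L. (2006), "Trading Convexity for Scalability," in *Proceedings of the 23rd International Conference on Machine Learning*, pp. 201–208.

Crammer, K., and Singer, Y. (2001), "On the Algorithmic Implementation of Multiclass Kernel-Based Vector Machines," *Journal of Machine Learning Research*, 2, 265–292.

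Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020), "Learning Halfspaces With Massart Noise Under Structured Distributions," in *Proceedings of the 33rd Conference on Learning Theory*, arXiv:2002.05632.

Fan, J., Xue, L., and Zou, H. (2014), "Strong Oracle Optimality of Folded Concave Penalized Estimation," *The Annals of Statistics*, 42, 819–849.

Frejstrup Maibing, S., and Igel, C. (2015), "Computational Complexity of Linear Large Margin Classification With Ramp Loss," in *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*.

Ghisi, M., and Gobbino, M. (2013), "Higher Order Glaeser Inequalities and Optimal Regularity of Roots of Real Functions," *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 12, 1001–1021.

Hutchinson, J. E., and Tonegawa, Y. (2000), "Convergence of Phase Interfaces in the van der Waals–Cahn–Hilliard Theory," *Calculus of Variations and Partial Differential Equations*, 10, 49–84.

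Liu, Y., and Shen, X. (2006), "Multicategory ψ-Learning," *Journal of the American Statistical Association*, 101, 500–509.

Loh, P.-L., and Wainwright, M. J. (2015), "Regularized $M$-Estimators With Nonconvexity: Statistical and Algorithmic Theory for Local Optima," *Journal of Machine Learning Research*, 16, 559–616.

Maurer, A. (2016), "A Vector-Contraction Inequality for Rademacher Complexities," in *Algorithmic Learning Theory*, pp. 3–17.

Mei, S., Bai, Y., and Montanari, A. (2018), "The Landscape of Empirical Risk for Nonconvex Losses," *The Annals of Statistics*, 46, 2747–2774.

Shen, X., Tseng, G. C., Zhang, X., and Wong, W. H. (2003), "On ψ-Learning," *Journal of the American Statistical Association*, 98, 724–734.

Struwe, M. (1988), "The Existence of Surfaces of Constant Mean Curvature With Free Boundaries," *Acta Mathematica*, 160, 19–64.

Wang, H., Shao, Y., and Xiu, N. (2020), "Proximal Operator and Optimality Conditions for Ramp Loss SVM," arXiv:2011.09059.

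Wu, Y., and Liu, Y. (2007), "Robust Truncated Hinge Loss Support Vector Machines," *Journal of the American Statistical Association*, 102, 974–983.

Zhang, P., Xiu, N., and Qi, H. (2026), "Local Duality for Sparse Support Vector Machines," arXiv:2601.20170.

Ziemer, W. P. (1989), *Weakly Differentiable Functions*, New York: Springer.
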